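# THINKING UNDER CHANCE COSTS A POLYNOMIAL OF HINDSIGHT SEARCH: CERTIFIED PLANNING WITH A RESETTABLE SIMULATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified stopping rules bound what a few more steps of a fixed network could gain. We ask what it costs to certify that no further computation of any kind could gain more than $\varepsilon$. We consider any finite-horizon Markov decision process (MDP) or turn-based zero-sum stochastic game with perfect information, finitely many actions, payoffs in $[0,1]$ and a simulator that can restart from visited states. *Hindsight search* expands every action but samples one outcome at each chance node, and its answer can be biased by a constant. We prove that removing this bias has polynomial cost. If the hindsight tree has at most $N$ nodes with probability $1-\delta$, then $\mathrm{poly}(N/\eta)\log(2/\alpha)$ operations produce, with probability $1-\alpha$, an interval of length at most $\delta+\eta$ containing the optimal value. The polynomial does not depend on the state space, the number of chance outcomes, or the depth or shape of the tree. This gives a per-state stopping certificate valid for all tolerances at once, and a polynomial-cost version of policy-guided tree search for stochastic environments. For each finite MDP tree with unknown payoffs, we also bound the simulation cost of value estimation above and below, up to a polynomial and constant changes of tolerance, by the size of a pruned hindsight tree. The exponent is very large, so these are complexity results rather than practical algorithms.

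## 1 INTRODUCTION

An adaptive-compute policy should stop when more thought cannot improve its decision. Anonymous (2026) certify this through the *remaining gain*, the best improvement offered by any later prefix of a recurrent policy. Their guarantee concerns $K$ fixed prefixes, is relative to a reference utility, and holds on average over an exchangeable state distribution. One would like the same statement at the current state, for the true optimal action values, against every possible continuation of thought. How much computation does that require?

In a deterministic environment, exhaustive search settles the matter at a cost equal to the size of the search tree. In a stochastic environment, one can sample a single outcome at each chance node and search the resulting tree. This lets each decision see its own future. If two actions lead to independent fair coin flips, the value is $1/2$ while hindsight search averages $3/4$. The standard repair draws several outcomes at every chance node, which multiplies the cost by a factor exponential in the depth.

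That factor matters most for the trees that adaptive computation produces. When a cheap reflex usually acts and deliberation intervenes only a few times, the tree is deep, thin and irregular. With three interventions in $H$ steps and a fixed action set, it has $O(H^4)$ nodes. Drawing several outcomes at every chance node makes it exponentially large.

We show that this blow-up is unnecessary for every tree shape. For finite-horizon perfect-information problems with payoffs in $[0,1]$ and a resettable simulator, the optimal value can be certified in time polynomial in the inverse accuracy and a quantile of the hindsight tree's size (Theorem 1). Actions may change the dynamics arbitrarily, and an opponent may make some of the decisions. We derive a stopping rule with post-hoc tolerance choice, a guarantee for planning guided by a cheap policy, and a lower bound for every finite MDP tree.

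The proof splits the tree into heavy paths, which can be nested about $\log N$ deep. A polynomial algorithm for a single path would not suffice, because its cost would be multiplied at each level. Our main technical result solves a path while making only a *constant* expected number of top-precision queries to the subtrees hanging off it, however many there are (Proposition 6).

## 2 RELATED WORK

Rational metareasoning values a computation by its effect on the decision (Russell & Wefald, 1991). Calibrated early exiting controls disagreement or loss relative to a full-depth model (Schuster et al., 2021; Jazbec et al., 2024), and Anonymous (2026) control remaining utility instead. We take from that paper the goal of one bound that holds across all depths and tolerances. We use a simulator in place of its calibration sample.

Sparse sampling removes dependence on the state space at a cost exponential in the horizon (Kearns et al., 2002). TrailBlazer gives problem-dependent bounds for discounted MDPs (Grill et al., 2016). Multilevel methods are polynomial in the inverse accuracy for a fixed discount factor or depth (Beck et al., 2023; Zhou et al., 2021; Syed & Wang, 2023), but their bounds grow exponentially with the effective depth. Our hindsight tree is the trajectory tree of Kearns et al. (1999), who use it to compare policies from a restricted class. Chong et al. (2000) use hindsight values as a control heuristic.

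Optimal stopping is the special case in which the tree is a path with pendant leaves. For horizon $T$ and fixed confidence, Chen & Goldberg (2018) reach accuracy $\eta$ with $\exp(O(\eta^{-2}))T^{O(1/\eta)}$ simulations. Levin tree search (Orseau et al., 2018) and limited discrepancy search (Harvey & Ginsberg, 1995) exploit thin trees in deterministic problems. We know of no published bound for general stochastic trees that is polynomial in both their hindsight size and the inverse accuracy.

We borrow several tools:

- heavy paths (Sleator & Tarjan, 1983) and the viewpoint of tree contraction (Miller & Reif, 1985);
- penalized obstacle problems (Cvitanić & Karatzas, 1996) and stopping at Poisson times (Dupuis & Wang, 2002);
- Poisson thinning (Lewis & Shedler, 1979);
- multilevel Picard iteration (E et al., 2021);
- error reduction graded by recursion level (Høyer et al., 2003).

The new component is the two-index family of bounds and clocks in Section 3.3.

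## 3 CERTIFIED PLANNING FROM A SIMULATOR

### 3.1 GAMES AND HINDSIGHT TREES

A *node* is a complete history, taking values in a standard Borel space. It is a terminal node with a payoff in $[0,1]$, a chance node with a successor distribution, or a max or min decision with two successors. A choice among more actions is written as a binary tree, which at most doubles the sizes below. An MDP is a game without min nodes. Plays have bounded length, but the bound need not be known. The value $V$ is defined by backward induction.

Given a node it has already produced, the simulator reports its type and its payoff or two successors, or draws a fresh chance successor. An *operation* is a simulator call, an elementary real-number operation or a random draw.

The *hindsight tree* $\mathcal T_x$ is grown from $x$ by taking both successors of every decision and one independent successor of every chance node. Its number of nodes $|\mathcal T_x|$ is random.

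### 3.2 HEAVY PATHS AND GRADED ACCESS

A *weighting* is a function $w\ge1$, available at unit cost, such that

$$w(y_1)+w(y_2)\le w(x)\ \text{ at decisions},\qquad w(y)\le w(x)\ \text{ at chance nodes}, \tag{1}$$

where $y_1,y_2,y$ are successors of $x$. Sampling at chance nodes and taking the heavier successor at decisions defines a Markov chain. The value of the lighter successor acts on this chain as a floor at max nodes and as a ceiling at min nodes.

Accordingly, a *chain problem* consists of a kernel $P$ that reaches a terminal state within $T$ steps, and functions $0\le l\le u\le1$ that agree on terminal states. Its value satisfies

$$V=l\ \text{ on terminal states},\qquad V=\min\{u,\max\{l,PV\}\}\ \text{ elsewhere}. \tag{2}$$

The functions $l,u$ are expensive, so we access them at graded precision. Put $h_r=16^{-r}$ and fix integers $r_0<0<J$. We are given a function $\omega$ with values in $[0,1/2]$ whose sum over the nonterminal states of any path is at most $1$. For each *rank* $r_0\le r\le J$ we can read *enclosures*

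$$l\in[\underline l_r,\overline l_r],\qquad u\in[\underline u_r,\overline u_r]. \tag{3}$$

These are subintervals of $[0,1]$ of length at most $h_r\omega$, nested as $r$ increases, with $\underline l_{r_0}=0$ and $\overline u_{r_0}=1$.

### 3.3 A LATTICE OF BOUNDS AND CLOCKS

Give each nonterminal state an exponential holding time of mean one. The generator is then $\mathcal L=P-I$, and we call $\mathcal Ly$ the *drift* of $y$.

A *cell* is a pair of integers $v=(r,e)$ with $r_0\le r\le J$ and $e\ge0$. Its rank is $r$ and its scale is $h=h_{r+e}$. Write $h'=h/16$. Each cell carries bounds $L_v^-\le V\le L_v^+$ and a Poisson rate $\lambda_v$, which rings at least once, on average, for every $h$ units of their drift.

A cell is *trivial* if $r=r_0$ or $r+e\le0$. It then has $L_v^-=0$, $L_v^+=1$, $\lambda_v=0$ and no events. Every other cell has a fine parent $f$ of scale $h'$ and a coarse parent $c$ of scale $16h$:

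$$f=(r-1,e+2),\qquad c=\begin{cases}(r,e-1),&e\ge1,\\ (r-1,0),&e=0.\end{cases}$$

Both parents have a smaller value of $d(v)=3r+e$, so the following definition is well founded.

The *events* of $v$ form three Poisson streams with rates $\lambda_f$, $256\lambda_c$ and $16^{e+2}\omega$. Each stream has a mark $\gamma$. The second stream has mark $1$ when $e\ge1$, and all other marks equal $\gamma_0=2^{-45}$. Let $\mu=\mu_v$ be the sum of the rates and $\kappa$ their sum weighted by the marks. Thus $\gamma_0\mu\le\kappa\le\mu$.

Put $M^-=\max\{L_f^-,L_c^-\}$ and $M^+=\min\{L_f^+,L_c^+\}$, and define a floor and a roof by

$$F=\max\{M^-,\underline l_r-h'\},\qquad R=\max\bigl\{F,\min\{M^+,\underline u_r+h'\}\bigr\}. \tag{4}$$

Write $[y]$ for the projection of $y$ onto $[F,R]$. Let $Y=F$ on terminal states, and elsewhere let

$$\mathcal LY=\mu\,(Y-[Y])+\kappa\,([Y]-F). \tag{5}$$

The right side is continuous and nondecreasing in $Y$, so backward induction gives a unique solution. It is the value of a local game in which the players act only at events. Each event also forces a stop, with payoff $F$, with probability $\gamma$.

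Set $L_v^-=Y-2h'$. Define $L_v^+$ by the mirror construction under $y\mapsto1-y$, using the same streams. Let $\rho$ be the sum of $|Y-[Y]|/h$ over the two constructions. The new clock is

$$\lambda_v=33\kappa+\mu\bar\rho,\qquad 0\le\bar\rho\le1,\qquad|\bar\rho-\rho|\le\gamma_0, \tag{6}$$

where $\bar\rho$ is the mean of an estimator specified in Appendix A.7.

Forced stops make each local game last a constant expected number of events. Equation (6) then discards most events at which neither player wants to act. Passing from $(r-1,0)$ to $(r,0)$ divides the error bound by sixteen and multiplies the cost bound by a constant.

## 4 GUARANTEES

All proofs appear in Appendix A. The symbols $C,c_\star$ denote universal constants that may change between statements, and $\eta,\alpha,\varepsilon\in(0,1)$.

**Theorem 1 (Planning from hindsight size).** *There is an algorithm that, given a node $x$ of any game in Section 3.1 and numbers $N\ge1$, $\eta$ and $\alpha$, uses at most $C(N/\eta)^{c_\star}\log(2/\alpha)$ operations and returns an interval. With probability at least $1-\alpha$, the interval contains $V(x)$ and has length at most*

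$$\Pr(|\mathcal T_x|>N)+\eta.$$

The interval is valid for every choice of $N$, so a planner can increase $N$ until it is satisfied.

**Corollary 2 (Certified stopping with post-hoc tolerance).** *Let $x$ be a maximizing choice among finitely many actions, with optimal action values $Q^\star(x,a)$. There is an anytime algorithm producing actions $a_k$ and bounds $U_k$ such that, with probability at least $1-\alpha$, both of the following hold.*

1. *For all $k$, $\ \max_aQ^\star(x,a)-Q^\star(x,a_k)\le U_k$.*
2. *For all $\varepsilon$, a bound $U_k\le\varepsilon$ appears within $C(N_\varepsilon/\varepsilon)^{c_\star}\log(2/\alpha)$ operations, where $N_\varepsilon$ is the least integer with $\Pr(|\mathcal T_x|>N_\varepsilon)\le\varepsilon/2$.*

*In an MDP with at most $H$ decisions, stopping at the first $U_k\le\varepsilon$ at every decision loses at most $H(\varepsilon+\alpha)$ in expected return.*

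The probability here is over the simulator and the algorithm at a fixed state. The certificate therefore remains valid under whatever state distribution the stopping rule induces.

Theorem 1 follows from a version in which a weighting is supplied.

**Theorem 3 (Weighted trees).** *Suppose the game has a weighting $w$ and plays have length at most $T\ge1$. There are universal constants $C_0,c_1,c_2$ such that $V(x)$ can be estimated with mean absolute error at most $\eta$ in at most $C_0\,T\,w(x)^{c_2}\eta^{-c_1}$ expected operations.*

Any cheap policy, such as a shallow prefix of a recurrent network, supplies a weighting.

**Corollary 4 (Policy-guided planning).** *Consider an $H$-step MDP with finite action set $\mathcal A$, returns in $[0,1]$ and the simulator of Section 3.1. Let $\pi_0$ be a policy whose probabilities can be evaluated at unit cost, and let $N\ge1$. There is an online policy $\hat\pi$, using $\mathrm{poly}(N,H,|\mathcal A|,1/\eta)$ expected operations per decision, such that for every policy $\pi$,*

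$$\mathrm{Ret}(\hat\pi)\ \ge\ \mathrm{Ret}(\pi)-\Pr\nolimits_\pi\Bigl(\prod_t\pi_0(a_t\mid x_t)<1/N\Bigr)-\eta,$$

*where $\mathrm{Ret}$ is expected return. For $1\le m\le H/2$, a suitable $\pi_0$ and $N=(3H|\mathcal A|/m)^m$ give return within $\eta$ of every policy that overrides a given deterministic policy at most $m$ times.*

The exponent of $1/\eta$ is independent of both $H$ and $m$. The competing policy may choose when to override in response to everything it has observed.

For the converse, fix a finite MDP tree and its chance probabilities, leaving the payoffs unknown. An *$\varepsilon$-core* is a set $S$ of nodes, closed under taking parents, that contains the whole play with probability at least $1-\varepsilon$ under every policy. Let $N^\star(\varepsilon)$ be the minimum of $\mathbb E|\mathcal T\cap S|$ over $\varepsilon$-cores, where $\mathcal T$ is grown from the root.

Let $\mathsf Q(\varepsilon)$ be the least worst-case number of nodes obtained by an algorithm that, for every payoff assignment, estimates the root value within $\varepsilon$ with probability at least $2/3$. The algorithm may be designed for the given tree and probabilities, but it obtains nodes only through the simulator.

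**Proposition 5 (Hindsight size is necessary).** *For every such tree and $\varepsilon<1/2$,*

$$N^\star(2\varepsilon)/4\ \le\ \mathsf Q(\varepsilon)\ \le\ C\bigl(N^\star(\varepsilon/4)/\varepsilon\bigr)^{c_\star}.$$

All the upper bounds rest on the following result.

**Proposition 6 (Chains with graded access).** *There is a universal $K\ge2$ with the following property. For any chain problem of Section 3.2 and any state $x$, one can estimate $V(x)$ with mean absolute error at most $2h_J$. For each $r$, the expected number of simulated states at which an enclosure of rank at least $r$ is read is at most $2K^{J-r+1}$. The expected number of other operations is at most $C(T+J-r_0)K^{J-r_0+1}$.*

## 5 LIMITATIONS AND CONCLUSION

The exponents are enormous, and we report no experiments. The results need perfect information, turn-based decisions, bounded payoffs and an exact simulator that can restart from visited states. If every action must be considered at every step, the hindsight tree is itself exponential and nothing is gained. The upper bound in Proposition 5 uses knowledge of a good core, and we do not show how to find one efficiently. Our certificate therefore does not replace a calibrated head at deployment.

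Subject to these conditions, chance adds only polynomial cost to exhaustive search, whatever the shape of the tree. That cost buys a per-state certificate that no further thought can gain more than $\varepsilon$.

## AI-USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked, and several references are cited from memory.

## REFERENCES

Anonymous. Think until no future thought can help: Certified remaining-gain stopping for adaptive-compute policies. Under review at ICLR 2027, 2026.

C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. Preprint, 2023.

Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. *arXiv:1807.02227*, 2018.

E. K. P. Chong, R. L. Givan, and H. S. Chang. A framework for simulation-based network control via hindsight optimization. In *CDC*, 2000.

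J. Cvitanić and I. Karatzas. Backward stochastic differential equations with reflection and Dynkin games. *Annals of Probability*, 1996.

P. Dupuis and H. Wang. Optimal stopping with random intervention times. *Advances in Applied Probability*, 2002.

W. E, M. Hutzenthaler, A. Jentzen, and T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differential Equations and Applications*, 2021.

J.-B. Grill, M. Valko, and R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. In *NeurIPS*, 2016.

W. D. Harvey and M. L. Ginsberg. Limited discrepancy search. In *IJCAI*, 1995.

P. Høyer, M. Mosca, and R. de Wolf. Quantum search on bounded-error inputs. In *ICALP*, 2003.

M. Jazbec et al. Fast yet safe: Early-exiting with risk control. In *NeurIPS*, 2024.

M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NeurIPS*, 1999.

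M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

P. A. W. Lewis and G. S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, 1979.

G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In *FOCS*, 1985.

L. Orseau, L. H. S. Lelis, T. Lattimore, and T. Weber. Single-agent policy tree search with guarantees. In *NeurIPS*, 2018.

S. Russell and E. Wefald. Principles of metareasoning. *Artificial Intelligence*, 1991.

T. Schuster, A. Fisch, T. Jaakkola, and R. Barzilay. Consistent accelerated inference via confident adaptive transformers. In *EMNLP*, 2021.

D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.

Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *ICML*, 2023.

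Z. Zhou, G. Wang, J. H. Blanchet, and P. W. Glynn. Unbiased optimal stopping via the MUSE. *arXiv:2106.02263*, 2021.

## A PROOFS

Sections A.6 and A.7 prove Proposition 6 without using the other results. Section A.3 deduces Theorem 3, from which the remaining upper bounds follow.

### A.1 PLANNING FROM HINDSIGHT SIZE

*Proof of Theorem 1.* We build a weighting by simulation and truncate the game where the weight runs out. Put $\bar N=8N/\eta$, $\Theta=\log(16/\eta)$ and $\xi=1/(\bar N\Theta)$. Define

$$\phi(y)=-\log\mathbb E\,e^{-|\mathcal T_y|/\bar N}\ \ge\ 1/\bar N.$$

At a decision, independence gives $\phi(y)=1/\bar N+\phi(y_1)+\phi(y_2)$. At a chance node with successor $y'$, we have $e^{-\phi(y)}=e^{-1/\bar N}\,\mathbb Ee^{-\phi(y')}$.

The number $e^{-\phi(y)}$ is the probability that $|\mathcal T_y|$ is at most an independent exponential variable of mean $\bar N$. This event can be sampled in $O(\bar N)$ expected operations.

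Insert before each decision a chance node that estimates $\phi(y_1)$ and $\phi(y_2)$ from such samples, clipping the estimates $\hat\phi_i$ to $[1/\bar N,\Theta]$. This does not change the value. Let $T_0=1+\lceil(2/\xi)\log(1/\xi)\rceil$. When $\phi(y)\le\Theta$, Hoeffding's inequality shows that $\mathrm{poly}(N/\eta)$ samples make both relative errors at most $\xi/4$, except with probability $\eta/(4T_0)$. Call that exception a *failure*.

Give $x$ mass $\beta=1$. Every original move multiplies the mass by $1-\xi/2$, and a decision for $y_i$ further multiplies it by $\hat\phi_i/(\hat\phi_1+\hat\phi_2)$. Cut the game at the first node with $\beta<\xi$. Plays then have at most $T_0$ original moves. All masses are at least $\xi^2/4$, so $w=4\beta/\xi^2$ is a weighting.

Let $V^0$ and $V^1$ be the root values when cut nodes pay $0$ and $1$. Then $V^0\le V(x)\le V^1$. By backward induction, $V^1-V^0$ is at most the largest probability of reaching a cut when all decisions are controlled jointly.

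Fix any joint strategy and follow $\chi=\phi/\beta$ along the original moves. While $\chi\le\Theta$, we have $\phi\le\Theta$ and hence $\phi-1/\bar N\le(1-\xi)\phi$. At a decision without failure, the estimated share is at least $1-\xi/2$ times the true share. The next value therefore satisfies

$$\chi'\le\frac{\phi-1/\bar N}{(1-\xi/2)^2\beta}\le\chi.$$

At a chance node the next mass $\beta'\le1$ is deterministic, and Jensen's inequality gives

$$\mathbb Ee^{-\chi'}\ge\bigl(\mathbb Ee^{-\phi(y')}\bigr)^{1/\beta'}=e^{-(\phi-1/\bar N)/\beta'}\ge e^{-\chi}.$$

Thus $1-e^{-\chi}$, stopped when $\chi>\Theta$ and set to zero at a failure, is a nonnegative supermartingale. Its initial value is at most $\Pr(|\mathcal T_x|>N)+\eta/8$. Every cut node has $\chi>\Theta$. The maximal inequality and a union bound over failures give

$$V^1-V^0\le\frac{1-e^{-\phi(x)}}{1-\eta/16}+\frac\eta4\le\Pr(|\mathcal T_x|>N)+\frac\eta2.$$

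Apply Theorem 3 to both truncated games with mean error $\eta/80$. Abort any run that exceeds ten times its expected-cost bound, which includes the cost of the inserted nodes. A run is within $\eta/8$ with probability at least $4/5$. Medians $\hat V^0,\hat V^1$ of $O(\log(2/\alpha))$ runs are then both within $\eta/8$ with probability at least $1-\alpha$. Return $[\hat V^0-\eta/8,\ \hat V^1+\eta/8]$. □

### A.2 CERTIFIED STOPPING

*Proof of Corollary 2.* Let $\mathcal A$ be the action set. At stage $k\ge1$, apply Theorem 1 to the node following each action, with $N=2^k$, $\eta=2^{-k}$ and failure probability $\alpha2^{-k}/|\mathcal A|$. Let $a_k$ have the largest lower endpoint. Let $U_k$ be the largest upper endpoint minus that lower endpoint.

With probability at least $1-\alpha$ all calls succeed, which gives the first claim. Each action's hindsight tree is a subtree of $\mathcal T_x$, so on the same event

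$$U_k\le\Pr(|\mathcal T_x|>2^k)+2^{-k}.$$

This is at most $\varepsilon$ once $2^k\ge\max\{N_\varepsilon,2/\varepsilon\}$. Summing the costs of the stages and using $|\mathcal A|\le N_\varepsilon$ gives the second claim.

The rule stops almost surely because the failure probabilities are summable. At every state its expected action gap is at most $\varepsilon+\alpha$. The loss in return is the expected sum of these gaps. □

### A.3 WEIGHTED TREES

*Proof of Theorem 3.* Write $W=w(x)$ and induct on $\lfloor\log_2W\rfloor$. When $W<2$ there are no decisions, so the procedure below makes no recursive calls.

Let $J$ be the least integer with $4h_J\le\eta$, and let $r_0$ be the largest with $h_{r_0}\ge4W$. Follow the heavy-path chain from $x$. At a decision $y$ with lighter successor $y^\circ$, put $\omega(y)=w(y^\circ)/W$, which lies in $[1/W,1/2]$. Put $\omega=0$ at chance nodes and $\omega=1/2$ at terminal nodes. By (1), the sum of $\omega$ over the nonterminal states of a path is at most $1$.

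With $Z=V(y^\circ)$, equation (2) holds for $(l,u)=(Z,1)$ at max nodes, $(0,Z)$ at min nodes and $(0,1)$ at chance nodes.

*Enclosures.* The constants $0$ and $1$ have exact enclosures. A terminal payoff is enclosed with radius $h_r/4$, intersected with $[0,1]$.

For $Z$, use $[0,1]$ while $h_r\omega\ge1$. At each later rank, take the median of $O(J-r+1)$ recursive estimates of mean error $h_r\omega/8$. It is within $h_r\omega/2$ of $Z$ except with probability $16^{-2(J-r+1)}$. Intersect the interval of that radius around the median with the previous enclosure. If the intersection is empty, keep one point of the previous enclosure.

Let $\tilde Z$ be the midpoint at rank $J$. If the first inaccurate median has rank $r$, then $|\tilde Z-Z|\le h_{r-1}\omega$. Hence

$$\mathbb E|\tilde Z-Z|\le\omega\Bigl(h_J+\sum_{r\le J}16^{-2(J-r+1)}h_{r-1}\Bigr)\le2h_J\omega.$$

Attach to every simulated state an independent seed for these estimates, and replace $Z$ by $\tilde Z$. The augmented chain satisfies the hypotheses of Section 3.2 exactly. Since (2) is $1$-Lipschitz in each input, backward induction shows that its value $\tilde V$ satisfies $\mathbb E|\tilde V(x)-V(x)|\le2h_J$. Proposition 6 therefore gives total mean error at most $4h_J\le\eta$.

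*Cost.* Compute each enclosure only when it, or a higher-rank one, is first read, and then store it. Its randomness is fresh at that moment. By induction, and for $c_2\ge c_1$, one recursive estimate at rank $r$ has expected cost at most

$$C_0T(W\omega)^{c_2}\bigl(8/(h_r\omega)\bigr)^{c_1}\le C_0TW^{c_2}\,2^{c_1-c_2}(8/h_r)^{c_1}.$$

Choose $c_1$ with $16^{c_1}\ge4K$. Since $h_J>\eta/64$, the expected cost of all recursive calls is at most

$$C_0TW^{c_2}2^{c_1-c_2}(512/\eta)^{c_1}\sum_{j\ge0}C(j+1)K^{j+1}(4K)^{-j}.$$

The series converges and does not depend on $c_2$. For large $c_2$, the display is at most half of $C_0TW^{c_2}\eta^{-c_1}$. Since $16^{J-r_0}\le4096W/\eta$, the other operations number $O(T(W/\eta)^{c_1})$ in expectation. They fit in the other half when $C_0$ is large. □

### A.4 POLICY-GUIDED PLANNING

*Proof of Corollary 4.* Give a history the weight $N\prod_t\pi_0(a_t\mid x_t)$. Delete actions that take the weight below $1$, and let a history with no remaining action be terminal with payoff $0$. In the binary encoding of a choice, give each intermediate node the total weight of the actions below it. This is a weighting, and plays have length $O(H|\mathcal A|)$.

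Following $\pi$ until it chooses a deleted action shows that the truncated value is at least $\mathrm{Ret}(\pi)-\Pr_\pi(\prod_t\pi_0(a_t\mid x_t)<1/N)$.

At each decision, estimate all truncated action values by Theorem 3 with mean error $\eta/(H|\mathcal A|)$ and act greedily. The expected action gap is at most $\eta/H$. If no action remains, continue arbitrarily; the true return is nonnegative. Summing the gaps proves the bound.

For the last claim, let $\pi_0$ give the default action probability $1-m/H$ and spread the rest uniformly. Since $m\le H/2$, a sequence with at most $m$ overrides has product at least

$$(1-m/H)^{H-m}\bigl(m/(H|\mathcal A|)\bigr)^m\ge\bigl(m/(3H|\mathcal A|)\bigr)^m.\qquad\square$$

### A.5 NECESSITY OF HINDSIGHT SIZE

*Proof of Proposition 5.* Let $p(y)=\Pr(y\in\mathcal T)$, the product of the chance probabilities leading to $y$. Run an optimal algorithm with all payoffs zero, and let $\psi(y)$ be the probability that it obtains $y$. Let $S$ contain the nodes that, together with all their ancestors, satisfy $\psi\ge p/4$. Then

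$$\mathbb E|\mathcal T\cap S|\le4\sum_y\psi(y)\le4\mathsf Q(\varepsilon).$$

Suppose some policy, which we may take to be deterministic, leaves $S$ with probability greater than $2\varepsilon$. Let $S'$ be the set of nodes at which it can first leave. Then $\sum_{S'}p\le1$, so the algorithm obtains a node of $S'$ with probability at most $1/4$.

Now set the payoff to $1$ on every leaf at or below $S'$. The value exceeds $2\varepsilon$. The two runs agree until a node of $S'$ is obtained, so the output is at most $\varepsilon$ with probability at least $2/3-1/4>1/3$. This contradicts correctness. Hence $S$ is a $2\varepsilon$-core.

For the upper bound, take a smallest $\varepsilon/4$-core and end play with payoff $0$ on leaving it. The value changes by at most $\varepsilon/4$. The new hindsight tree has expected size at most $3N^\star(\varepsilon/4)$. Apply Theorem 1 with $N=12N^\star(\varepsilon/4)/\varepsilon$, $\eta=\varepsilon/4$ and $\alpha=1/3$. By Markov's inequality, the midpoint of the interval is accurate enough. □

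### A.6 INVARIANTS OF THE LATTICE

We use the following maximum principle, which is immediate by backward induction.

**(MP)** If $y\le0$ on terminal states and $\mathcal Ly\ge0$ wherever $y>0$, then $y\le0$.

By (2), $V<u$ implies $\mathcal LV\le0$, and $V>l$ implies $\mathcal LV\ge0$.

Let $\zeta_r$ be the earlier of absorption and an independent killing event of rate $|\mathcal LV|/h_r$. For $g\ge0$, put $\|g\|_r=\sup_x\mathbb E_x\int_0^{\zeta_r}g(X_t)\,dt$. Then

$$\|g\|_r\le\|g\|_{r-1},\qquad\|\omega\|_r\le1,\qquad\bigl\||\mathcal LV|\bigr\|_r\le h_r,\qquad\Bigl|\mathbb E_x\!\int_0^{\zeta_r}\!\mathcal Ly\,dt\Bigr|\le\sup y-\inf y. \tag{7}$$

The third inequality holds because killing has probability at most one. The fourth is Dynkin's formula.

**Lemma 7.** *Let $\Lambda=2^{16}$. For any choice of the functions $\bar\rho$ allowed by (6), every cell $v=(r,e)$ of scale $h$ satisfies the following statements and their mirror images.*

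- (a) $\underline l_r-h\le L_v^-\le V$.
- (b) *If $v$ is nontrivial,* $M^--h\le L_v^-\le L_c^-+32h$.
- (c) $V-L_v^-\le2h_r-h$.
- (d) $|\mathcal LL_v^-|\le h\lambda_v$.
- (e) $\|\lambda_v\|_r\le20\Lambda^e$.

*Proof.* Trivial cells satisfy these because they have $h_r\ge1$, and either $h\ge1$ or $\underline l_r=0$. Let $v$ be nontrivial and induct on $d(v)$. By symmetry we treat the lower construction.

*Step 1: the floor and roof.* Statement (a) for the parents gives $M^-\le V\le M^+$. Hence

$$F\le V,\qquad V-h_r\omega\le R\le u+h'. \tag{8}$$

For the fine parent it also gives $M^-\ge\underline l_{r-1}-h'$ and $M^+\le\overline u_{r-1}+h'$. Since the enclosures are nested, both $F-M^-$ and $M^+-R$ lie in $[0,h_{r-1}\omega]$.

The drift of a maximum is at least the drift of a function attaining it. Thus (d) gives $\mathcal LM^-\ge-h'(\lambda_f+256\lambda_c)$, and the mirror bound holds for $M^+$. Using $h_{r-1}=16^{e+2}h'$, we obtain

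$$\mathcal LF\ge-h'\mu,\qquad\mathcal LR\le h'\mu.$$

By (5), $\mathcal LY\le-h'\mu$ where $Y<F-h'$, and $\mathcal LY\ge h'\mu$ where $Y>R+h'$. Two applications of (MP) give

$$F-h'\le Y\le R+h'. \tag{9}$$

In particular $\rho\le1/8$. Since $\kappa\le\mu$, equation (5) also gives

$$\mathcal LY\ge\kappa(Y-F)\quad\text{wherever }Y\ge F. \tag{10}$$

*Step 2: validity.* Suppose $Y>V+2h'$ at a nonterminal state. Then (8) and (9) give $V<u$, so $\mathcal LV\le0$, while (10) gives $\mathcal LY\ge0$. By (MP), $Y\le V+2h'$. Therefore

$$F-3h'\le L_v^-\le V.$$

This proves (a) and the left half of (b).

*Step 3: closeness to the coarse parent.* We claim that $Y\le L_c^-+19h$. If $e=0$, then $V-L_c^-\le16h$ by (c). If $e\ge1$ and $c$ is trivial, the same holds because $16h=1$. In both cases Step 2 proves the claim.

Otherwise let $g=(r-1,e+1)$. This is the fine parent of $c$, so $L_g^-\le L_c^-+16h$ by (b). Either $g$ is the coarse parent of $f$ or both are trivial, so $L_f^-\le L_g^-+2h$. Statement (a) for $c$ gives $\underline l_r\le L_c^-+16h$. Together these show $F\le L_c^-+18h$.

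Wherever $Y>L_c^-+19h$, inequality (10) and statement (d) now give

$$\mathcal LY\ge h\kappa\ge256h\lambda_c\ge\mathcal LL_c^-.$$

The claim follows from (MP), completing (b). Since $F\ge L_c^-$, it also gives

$$0\le[Y]-F\le32h. \tag{11}$$

From (6) and $\kappa\ge\gamma_0\mu$,

$$32\kappa+\mu\rho\le\lambda_v\le34\kappa+\mu\rho. \tag{12}$$

Equations (5), (11) and (12) prove (d).

*Step 4: accuracy.* For $e\ge1$, statements (b) and (c) give $V-L_v^-\le(2h_r-16h)+h$, which proves (c).

Let $e=0$, so that $h=h_r$ and both parents have rank $r-1$. By (e) and (7),

$$\|\kappa\|_{r-1}\le\gamma_0(20\Lambda^2+256\cdot20+256)\le21\cdot2^{-13}. \tag{13}$$

Put $z=(V-Y-5h/8)_+$. Since $Y\ge L_c^--h'$, we have $z\le h_{r-1}$. Where $V=l$, we have $V-Y\le h\omega+2h'\le5h/8$, so $z=0$. This includes all terminal states.

Where $z>0$, it follows that $\mathcal LV\ge0$. There we also have $Y<R$ by (8), so $\mathcal LY\le32h\kappa$ by (5) and (11). Where $z=0$, we have $\mathcal Lz\ge0$. At every nonterminal state, therefore,

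$$\mathcal Lz\ge z\,|\mathcal LV|/h_{r-1}-32h\kappa.$$

Apply Dynkin's formula up to $\zeta_{r-1}$. The first term on the right integrates to $\mathbb E_xz(X_{\zeta_{r-1}})$ and cancels. Hence $z\le32h\|\kappa\|_{r-1}\le h/8$. We conclude that $V-L_v^-\le5h/8+h/8+2h'\le h$, which is (c).

*Step 5: the clock stays sparse.* Put $p^+=\mu(Y-[Y])_+$, $p^-=\mu([Y]-Y)_+$ and $y=Y-V$. By (a) and (c), $y$ takes values in $[2h'-2h_r,\,2h']$. We claim that

$$p^+\le\mathcal L(y_+)+|\mathcal LV|+h_r\omega. \tag{14}$$

There are three cases.

- If $p^+>0$, then $\mathcal LY\ge p^+$, and $y>-h_r\omega$ by (8). The latter gives $\mathcal L(y_+)\ge\mathcal Ly-h_r\omega$.
- If $p^+=0$ and $y>0$, then $\mathcal L(y_+)\ge\mathcal Ly\ge-|\mathcal LV|$ by (10).
- If $p^+=0$ and $y\le0$, then $\mathcal L(y_+)\ge0$.

Each case gives (14). By (7), $\|p^+\|_r\le3h_r$.

Equations (5) and (11) give $p^-\le p^++32h\kappa-\mathcal Ly+|\mathcal LV|$. Hence $\|p^-\|_r\le6h_r+32h\|\kappa\|_r$. Adding the mirror bounds and using (12) yields

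$$\|\lambda_v\|_r\le18\cdot16^e+98\|\kappa\|_r.$$

For $e=0$, this is below $20$ by (13). For $e\ge1$,

$$\|\kappa\|_r\le\gamma_0(20\Lambda^{e+2}+16^{e+2})+256\cdot20\Lambda^{e-1}\le0.09\,\Lambda^e,$$

and $18\cdot16^e\le\Lambda^e$. This proves (e). □

### A.7 SAMPLING THE LATTICE

*Proof of Proposition 6.* We construct estimators and clocks together, by induction on $d(v)$. Trivial cells are evaluated exactly. Again we describe only the lower construction.

*Step 1: simulating events.* Set $\nu_v=0$ for trivial cells, and otherwise set

$$\nu_v=34\nu_f+256\cdot34\nu_c+16^{e+2}.$$

Define two randomized procedures at a given state.

- $\mathrm{Propose}_v$ selects one of the three terms in proportion to its size. For the first two it runs $\mathrm{Accept}_f$ or $\mathrm{Accept}_c$, respectively, and succeeds if that call does. For the third it succeeds at once. It reports the mark $\gamma$ of the corresponding stream.
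- $\mathrm{Accept}_v$ runs $\mathrm{Propose}_v$. On success it computes the estimate $\hat\rho\in[0,1]$ of Step 3 and succeeds with probability $(33\gamma+\hat\rho)/34$.

Take $\bar\rho=\mathbb E\hat\rho$ in (6). By induction and Poisson thinning, calls to $\mathrm{Propose}_v$ at rate $\nu_v\omega(X_t)$ generate exactly the events of $v$. Likewise, calls to $\mathrm{Accept}_v$ at rate $34\nu_v\omega(X_t)$ succeed at rate $\lambda_v$.

*Step 2: a contracting equation.* For an event of $v$ with mark $\gamma$, put

$$\Gamma_v=(1-\gamma)[Y]+\gamma F-Y.$$

By (5), $-\mathcal LL_v^-$ is the rate-weighted sum of $\Gamma_v$ over the three streams. By (9) and (11), $|\Gamma_v|\le33h$.

Let $D=L_v^--L_c^-$, so that $|D|\le32h$. Run the chain from $x$ until the first event of $v$, the first event of $c$, or absorption. Dynkin's formula gives $D(x)=\mathbb E_x\Psi$, where at the state reached

$$\Psi=\begin{cases}D+\Gamma_v&\text{at an event of }v,\\ D-\Gamma_c&\text{at an event of }c,\\ F-2h'-L_c^-&\text{at absorption.}\end{cases}$$

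In all cases $|\Psi|\le600h$.

Substitute $Y=D+L_c^-+2h'$. Then $\Psi$ is an explicit function of $D$, of enclosures of rank at most $r$, and of at most eight *auxiliary inputs*. These inputs are the values $L^\pm$ for $f$, $c$ and the parents of $c$. Their cells precede $v$ and have scale at most $256h$. The function is Lipschitz in them with a universal constant.

Its Lipschitz constant in $D$ is at most $1-\gamma_0$ in the first case, $1$ in the second and $0$ in the third. Since $\mu_v\ge256\lambda_c\ge\gamma_0\mu_c$, an event at any state belongs to $v$ with probability at least $\gamma_0/2$. The expected Lipschitz constant in $D$ is therefore at most $\vartheta=1-\gamma_0^2/2$.

*Step 3: multilevel estimation.* Let $\theta=1-\gamma_0^2/4$, and let $s,n$ be large universal integers. Set $\hat D_0=0$, and define

$$\hat D_m=\sum_{i=0}^{m-1}\ \operatorname*{mean}_{n^{m-i}\text{ samples}}\bigl(\hat\Psi_i-\hat\Psi_{i-1}\bigr),\qquad\hat L^-_{v,m}=\hat L^-_{c,m+s}+\hat D_m.$$

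Each sample uses one fresh run from Step 2, shared by its two terms, and $\hat\Psi_{-1}=0$. The term $\hat\Psi_i$ evaluates $\Psi$ at the state reached, using a fresh $\hat D_i$ and fresh auxiliary estimates of index $i+s$.

We claim that, uniformly over the starting state, $\hat D_m$ and $\hat L^-_{v,m}$ have root-mean-square errors at most $32h\theta^m$ and $33h\theta^m$. The first bound holds for $m=0$.

For $m\ge1$, the expectations telescope to $\mathbb E\hat\Psi_{m-1}$. By induction, the bias is at most

$$32\vartheta h\theta^{m-1}+Ch\theta^{m-1+s}.$$

Each difference $\hat\Psi_i-\hat\Psi_{i-1}$ has root mean square at most $Ch\theta^i$. For $i\ge1$ this follows by comparing both terms with $\Psi$, and for $i=0$ it uses $|\Psi|\le600h$. The samples are independent and $\theta\ge1/2$, so the variance is at most

$$C^2h^2\theta^{2m}\sum_{j\ge1}(4/n)^j.$$

Here $C$ does not depend on $s$ or $n$. Since $\vartheta<\theta$, large $s$ and $n$ give the first bound. The second follows once $33\cdot16\,\theta^s\le1$.

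Define $\hat\rho$ by inserting estimates of index $m_0$ for $L_v^\pm,L_f^\pm,L_c^\pm$ into the formula for $\rho$ and clipping to $[0,1]$. Its mean error is $O(\theta^{m_0})$. Choose a universal $m_0$ so that this error is at most $\gamma_0$ and $33\theta^{m_0}\le1$. Then (6) holds. Estimating $L_v^\pm$ calls $\mathrm{Accept}$ only for earlier cells, so the construction is not circular.

*Step 4: counting accesses.* A *probe* is one run from Step 2 or one computation of $\hat\rho$. A probe made by a cell of rank $r$ reads enclosures of rank at most $r$ at a single state. Give it the price $A^{3r}$, where

$$B=50n,\qquad A=\max\{2B^s,\ 16B^{m_0}/\gamma_0\}.$$

Write $d=d(v)\ge3r$. We prove the following by induction, uniformly over states.

- (i) Computing $\hat D_m$ or $\hat L^\pm_{v,m}$ has expected total price at most $A^dB^m$.
- (ii) $\mathrm{Accept}_v$ has expected price at most $A^{d+1}$ times its success probability.

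By (ii) for earlier cells, $\mathrm{Propose}_v$ and $\mathrm{Propose}_c$ have expected price at most $A^d$ times their success probabilities. During a run from Step 2, price therefore accrues at rate at most $A^d(\mu_v+\mu_c)$. The integral of $\mu_v+\mu_c$ over the run has expectation at most one. So all proposals in the run cost at most $A^d$ in expectation.

A sample at level $i$ pays for its probe, its proposals and at most eighteen recursive estimates. Its expected price is at most $20A^dB^i$. The total is at most

$$A^{d-1}B^{m+s}+20A^d\sum_{i<m}n^{m-i}B^i\le A^dB^m\Bigl(\frac12+\frac{20}{49}\Bigr),$$

which proves (i).

Computing $\hat\rho$ then costs at most $7A^dB^{m_0}$ in expectation. After a successful proposal, $\mathrm{Accept}_v$ succeeds with probability at least $\gamma_0/2$. Its ratio of expected price to success probability is thus at most $16A^dB^{m_0}/\gamma_0\le A^{d+1}$, which proves (ii).

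*Step 5: the output.* Return $\hat L^-_{(J,0),m_0}(x)$. By Lemma 7(c) and Step 3, its mean absolute error is at most $2h_J$.

Its expected price is at most $A^{3J}B^{m_0}$. With $K=A^3$, the expected number of probes of rank $r$ is therefore at most $K^{J-r+1}$. Summing over ranks at least $r$ gives the access bound.

It remains to count the other operations. A run from Step 2 makes at most $T$ transitions. Each proposal descends through $O(J-r_0)$ cells and ends in a third-stream success, which either completes a run or triggers a computation of $\hat\rho$. There are therefore $O(T+J-r_0)$ other operations per probe. Only $O((J-r_0)^2)$ cells are used, so computing their constants $\nu_v$ also fits within the stated bound. □
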